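# Sharp Bounds on the KKT Residual for Quasi-Equilibrium Problems with Slowly Moving Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a quasi-equilibrium problem (QEP) may fail the Approximate Karush-Kuhn-Tucker condition (AKKT-QEP). We ask how fast the constraint set must move for this to happen, and how large the unavoidable KKT residual can be. Let $\ell$ be the two-sided pointwise Lipschitz modulus of the constraint map at the solution. For constraints that are convex in the decision variable and real analytic, we prove that AKKT-QEP holds whenever $\ell<1$, and that it may fail for every $\ell\ge1$. For convex constraints of class $C^\infty$ it may fail for every $\ell>0$. However, for convex $C^1$ constraints and $\ell\le1/\sqrt2$ in the Euclidean norm, the unavoidable residual is at most $2\ell\sqrt{1-\ell^2}$ times the norm of the gradient of the bifunction. This constant is optimal, and it also bounds the residual attainable in Augmented Lagrangian subproblems as the penalty parameter grows. No constraint qualification is assumed, and the bifunction is only required to be continuously differentiable.

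**Keywords:** Quasi-equilibrium problems; Approximate-KKT conditions; Augmented Lagrangian methods; Analytic constraints; Generalized Nash equilibria.

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with $f(x,x)=0$ for all $x$, and put $K(x)=\{y\in\mathbb R^n: g(x,y)\le0\}$. The associated quasi-equilibrium problem is

$$\text{find } x\in K(x)\ \text{ such that }\ f(x,y)\ge0,\ \ \forall\,y\in K(x).\tag{QEP}$$

Nonlinear programs, quasi-variational inequalities (QVIs) and generalized Nash equilibrium problems (GNEPs) can all be written in this form.

Augmented Lagrangian methods for these problems (see [6, 9, 10, 13]) aim at making the KKT residual small. In nonlinear programming this is justified by the Approximate-KKT (AKKT) theorem: the residual takes arbitrarily small values near every local minimizer [1]. Bueno, Haeser and Rojas [7] discovered that this theorem fails for GNEPs. Bueno, Haeser, Lara and Rojas [6] introduced the condition AKKT-QEP and showed that it may fail at every solution when $g(x,y)=\frac12(x-y)^2$. Further stationarity concepts for GNEPs are developed in [11].

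Apart from constraint qualifications, the positive results in [6] rely on the algebraic form of $g$. They cover constraints $g_i^1(x)g_i^2(y)+g_i^3(x)$, possibly non-convex, and constraints that are affine in $y$. (Binary constraints are discussed in Section 5.3.) The obstacle in general is that the theorem of [1], applied at a solution $\bar x$, produces gradients of $g$ at points $(\bar x,y^k)$, whereas AKKT-QEP needs gradients at points $(x^k,x^k)$. When the multipliers are unbounded, continuity does not allow one to pass from the former to the latter.

In the counterexample of [6] one has $K(x)=\{x\}$, so the set moves exactly as fast as the point. In nonlinear programming it does not move at all. This leads to our question: *how fast must $K$ move for AKKT-QEP to fail, and how large can the failure be at a given speed?*

We measure the speed by a pointwise Lipschitz modulus of $K$ (Definition 2.3). We measure the failure by the smallest residual $r(\bar x)$ that can be approached at the solution $\bar x$ (Definition 2.2). Among problems with Euclidean speed at most $\ell$ and $\nabla_yf(\bar x,\bar x)\neq0$, the exact worst case of $r(\bar x)/\|\nabla_yf(\bar x,\bar x)\|$ is as follows.

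| Constraints | $0\le\ell\le1/\sqrt2$ | $1/\sqrt2<\ell<1$ | $\ell\ge1$ |
|---|---|---|---|
| convex in $y$, polynomial or real analytic | $0$ | $0$ | $1$ |
| convex in $y$, of class $C^1$ or $C^\infty$ | $2\ell\sqrt{1-\ell^2}$ | $1$ | $1$ |
| quasiconvex in $y$, polynomial | $1$ | $1$ | $1$ |

The first row is the main result. It shows that the example of [6] is as slow as a convex analytic counterexample can be. It applies in particular under the projection hypothesis $\|P_{K(x)}(z)-P_{K(x')}(z)\|\le\ell\|x-x'\|$, $\ell<1$, which is common in the theory of QVIs [12]. For this row the speed may be measured in any norm, and only the motion transversal to the affine hull of $K(\bar x)$ has to be slow. To our knowledge, neither a criterion of this kind nor a sharp bound on the residual was previously available.

The proof combines a degree argument with a Markov-type inequality for analytic families. That inequality belongs to the theory of Bautin ideals and Bernstein classes [16, 18]. The new step is to use it to show that the linearized constraints separate $x$ from an enlargement of $K(x)$ by a fixed ratio.

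Section 2 contains definitions and classical tools. Section 3 treats analytic constraints. Section 4 treats smooth constraints and the Augmented Lagrangian subproblems. Section 5 applies the results to moving sets, GNEPs and binary constraints.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_t$ for the closed Euclidean ball of radius $t$ about the origin, and $v_+$ for the componentwise positive part of $v$. The matrix $\nabla_yg(x,y)$ has columns $\nabla_yg_i(x,y)$. Given a feasible point $\bar x$, that is, $\bar x\in K(\bar x)$, let

$$A=\{i:g_i(\bar x,\bar x)=0\},\qquad \Lambda=\{\lambda\in\mathbb R^m_+:\lambda_i=0\text{ for }i\notin A\},$$

$$C(x)=\{\nabla_yg(x,x)\lambda:\lambda\in\Lambda\}.$$

**Definition 2.1** ([6]). *A feasible point $\bar x$ satisfies:*

(a) *KKT-QEP if $-\nabla_yf(\bar x,\bar x)\in C(\bar x)$;*

(b) *AKKT-QEP if, for some $x^k\to\bar x$ and $\lambda^k\in\mathbb R^m_+$,*

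$$\nabla_yf(x^k,x^k)+\nabla_yg(x^k,x^k)\lambda^k\to0,\tag{2.1}$$

$$\min\{-g_i(x^k,x^k),\lambda_i^k\}\to0,\quad i=1,\dots,m;\tag{2.2}$$

(c) *WCCP-QEP if $\limsup_{x\to\bar x}C(x)\subseteq C(\bar x)$.*

**Definition 2.2.** *The residual floor at a feasible point $\bar x$ is*

$$r(\bar x)=\liminf_{x\to\bar x}\ \operatorname{dist}\big(-\nabla_yf(x,x),\,C(x)\big),$$

*where $x=\bar x$ is allowed in the limit.*

For $x^k\to\bar x$, condition (2.2) says exactly that $\lambda_i^k\to0$ for $i\notin A$. Hence AKKT-QEP holds if and only if $r(\bar x)=0$. Since $0\in C(x)$, we always have $r(\bar x)\le\|\nabla_yf(\bar x,\bar x)\|$.

**Definition 2.3.** *Let $|\cdot|$ be a norm on $\mathbb R^n$ with closed unit ball $\mathbb B$. The speed of $K$ at a feasible point $\bar x$ is the infimum of those $\ell\ge0$ for which there is a neighborhood $U$ of $\bar x$ such that, for all $x\in U$,*

$$K(x)\cap U\subseteq K(\bar x)+\ell\,|x-\bar x|\,\mathbb B,\tag{2.3}$$

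$$K(\bar x)\cap U\subseteq K(x)+\ell\,|x-\bar x|\,\mathbb B.\tag{2.4}$$

The speed depends only on $K$, and not on the functions that describe it. It does not exceed the modulus of the Aubin property of $K$ at $\bar x$ for $\bar x$ (see [15, Chapter 9]). Under the projection hypothesis of the Introduction, the Euclidean speed is at most $\ell$, as one sees by taking $z$ in either of the two sets.

When $K(\bar x)$ is convex, we denote its normal cone at $\bar x$ by $N(\bar x)$. A solution $\bar x$ minimizes $f(\bar x,\cdot)$ over $K(\bar x)$, and so

$$-\nabla_yf(\bar x,\bar x)\in N(\bar x).\tag{2.5}$$

We will use four classical facts. The first is in [8], the second is the partition of unity argument of [5], and the last two are forms of Brouwer's theorem.

**Lemma 2.1.**

(a) *Let $h_1,\dots,h_s$ be continuous convex functions on a nonempty compact convex set $Z$, with $\max_ih_i>0$ on $Z$. Then some nonnegative combination of them is positive on $Z$.*

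(b) *Let $\Sigma$ be a compact metric space and let $W(p)\subseteq\mathbb R^d$, $p\in\Sigma$, be nonempty convex sets. If $\{p:z\in W(p)\}$ is open for every $z$, then $W$ has a continuous selection.*

(c) *If $F:B_t\to\mathbb R^n$ is continuous, there are $x\in B_t$ and $s\ge0$ with $F(x)+sx/t=0$, and with $s=0$ unless $\|x\|=t$.*

(d) *Let $\Sigma$ be a sphere about the origin of a Euclidean space $E\ne\{0\}$. If a continuous map $\Sigma\to E\setminus\{0\}$ is homotopic in $E\setminus\{0\}$ to the inclusion, then its image meets every open ray from the origin.*

## 3 The Approximate-KKT Condition for Analytic Constraints

Throughout this section $\bar x$ is a feasible point. Our first assumption concerns the functions $g_i$.

**Assumption 3.1.**

(a) *Each $g_i(x,\cdot)$ is convex.*

(b) *Near $(\bar x,\bar x)$ we have $g(x,y)=G(a(x),y)$, where $a$ is a continuous map into some $\mathbb R^d$ and $G$ is real analytic near $(a(\bar x),\bar x)$.*

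Item (b) holds if $g$ is real analytic. It also holds if $g$ is a polynomial in $y$ whose coefficients are $C^1$ functions of $x$.

The second assumption concerns only the map $K$. Let $D$ be the linear span of $K(\bar x)-\bar x$, let $E=D^\perp$, and let $\pi$ be the orthogonal projection onto $E$.

**Assumption 3.2.** *There is a neighborhood $U$ of $\bar x$ with the following properties.*

(a) *For each $z\in K(\bar x)\cap U$, $\operatorname{dist}(z,K(x))\to0$ as $x\to\bar x$.*

(b) *There are a norm $|\cdot|_E$ on $E$, a number $\ell\in[0,1)$ and a continuous map $\xi$ from a neighborhood of $0$ in $E$ into $\mathbb R^n$, with $\xi(0)=\bar x$, such that*

$$|\pi(\xi(p)-y)-p|_E\le\ell\,|p|_E,\quad\forall\,y\in K(\xi(p))\cap U.\tag{3.1}$$

Item (b) says that $x$ can move away from $K(x)$ in all directions transversal to $D$. It holds trivially if $K(\bar x)$ has interior points.

**Proposition 3.1.** *If the speed of $K$ at $\bar x$ is less than one in some norm, then Assumption 3.2 holds.*

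*Proof.* We may take $\bar x=0$. Let (2.3) and (2.4) hold with $\ell<1$. Item (a) follows from (2.4).

Replacing $|\cdot|$ by $|\cdot|+\varepsilon\|\cdot\|$ with $\varepsilon>0$ small, and increasing $\ell$ slightly, we may assume that the norm is strictly convex. Define the quotient norm $|p|_E=\min\{|x|:\pi x=p\}$, and let $\xi(p)$ be the unique minimizer. If $p^k\to p$, then $\{\xi(p^k)\}$ is bounded and each of its cluster points is a minimizer for $p$. Thus $\xi$ is continuous.

Given $p$ small and $y\in K(\xi(p))\cap U$, inclusion (2.3) provides $z\in K(0)\subseteq D$ with $|y-z|\le\ell|\xi(p)|=\ell|p|_E$. Therefore

$$|\pi(\xi(p)-y)-p|_E=|\pi(y-z)|_E\le\ell|p|_E.\qquad\square$$

The next theorem recovers the whole normal cone from gradients taken on the diagonal.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. Then $w\in N(\bar x)$ if and only if there are $x^k\to\bar x$ and $\lambda^k\in\Lambda$ such that*

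$$\nabla_yg(x^k,x^k)\lambda^k\to w\quad\text{and}\quad\langle\lambda^k,g(x^k,x^k)\rangle\to0.\tag{3.2}$$

We need two lemmas. Until the end of the proof of the theorem we take $\bar x=0$.

The first lemma is a Markov-type inequality that is uniform in the point and in the multiplier. Its proof is the Bautin ideal argument (see [16, 18]), which we include in order to have the exact form needed.

**Lemma 3.1.** *Under Assumption 3.1(b), there are $R,\gamma,\sigma>0$ with the following property. For all $x,y,z\in B_R$, $\lambda\in\mathbb R^m$ and $\theta\in[0,\sigma]$, the function $H=\langle\lambda,g(x,\cdot)\rangle$ satisfies*

$$|H(y+\theta(y-z))-H(y)|\le\gamma\,\theta\,\max_{[y,z]}|H|.\tag{3.3}$$

*Proof.* Put $\omega=(\alpha,y,z,\lambda)$ and expand near the origin:

$$\varphi(\omega,s):=\big\langle\lambda,\,G\big(a(0)+\alpha,\ y+s(z-y)\big)\big\rangle=\sum_{j\ge0}b_j(\omega)s^j.$$

The real analytic germs at the origin in the variables $(\omega,s)$ form a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by all the $b_j$ is generated by $b_0,\dots,b_N$ for some $N$. For every $k$ we have $\varphi\in I+\mathfrak m^k$. Krull's intersection theorem [4, Chapter 10] gives $\bigcap_k(I+\mathfrak m^k)=I$, so

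$$\varphi(\omega,s)=\sum_{j=0}^Nb_j(\omega)\psi_j(\omega,s)$$

near the origin, with $\psi_j$ analytic.

Let $\mu(\omega)=\max_{j\le N}|b_j(\omega)|$. Differentiating the last identity in $s$ and using Taylor's formula, we find $\delta,\gamma_1>0$ such that, for $\|\omega\|\le\delta$ and $|s|\le\delta$,

$$|\partial_s\varphi(\omega,s)|\le\gamma_1\mu(\omega),\qquad\Big|\varphi(\omega,s)-\sum_{j=0}^Nb_j(\omega)s^j\Big|\le\gamma_1\mu(\omega)|s|^{N+1}.$$

By equivalence of norms, there is $\gamma_2>0$ such that the maximum modulus on $[0,1]$ of a polynomial of degree at most $N$ is at least $\gamma_2$ times the largest modulus of its coefficients. With $\sigma=\min\{1,\delta,\gamma_2/(2\gamma_1)\}$ we obtain

$$\max_{0\le s\le\sigma}|\varphi(\omega,s)|\ge(\gamma_2\sigma^N-\gamma_1\sigma^{N+1})\mu(\omega)\ge\tfrac12\gamma_2\sigma^N\mu(\omega).$$

Setting $\gamma=2\gamma_1/(\gamma_2\sigma^N)$, we conclude that for $\theta\in[0,\sigma]$,

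$$|\varphi(\omega,-\theta)-\varphi(\omega,0)|\le\gamma_1\mu(\omega)\theta\le\gamma\theta\max_{0\le s\le\sigma}|\varphi(\omega,s)|.$$

Taking $\alpha=a(x)-a(0)$ proves (3.3) for $R$ and $\lambda$ small. The restriction on $\lambda$ is removed by homogeneity. $\square$

Decreasing $R$, we assume that $B_R\subseteq U$, that $g(0,\cdot)$ is analytic near $B_R$, and that $g_i<0$ on $B_R\times B_R$ for $i\notin A$. For $x\in B_R$ and $\theta>0$ define

$$S(x)=K(x)\cap B_R,\qquad S_\theta(x)=\{y+\theta(y-z):\ y,z\in S(x)\}.$$

These sets are convex, and the maps $S$ and $S_\theta$ have compact graphs.

Convexity alone shows that the gradient of a violated constraint separates $x$ from $S(x)$. The second lemma separates $x$ from the larger set $S_\theta(x)$, with $\theta$ independent of $x$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Let $\eta>0$ and $\theta=\min\{\sigma,\eta,\eta/\gamma\}$. If $x\in B_R$, $S(x)\ne\emptyset$ and $x\notin S_\eta(x)$, then there is $\lambda\in\Lambda$ such that*

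$$\langle\lambda,g(x,x)\rangle>0\quad\text{and}\quad\langle\nabla_yg(x,x)\lambda,\,x-y\rangle>0,\ \ \forall\,y\in S_\theta(x).\tag{3.4}$$

*Proof.* The set $Z=(x+\eta S(x))/(1+\eta)$ is a compact convex subset of $B_R$. It does not meet $S(x)$, because $x\notin S_\eta(x)$. Hence $\max_{i\in A}g_i(x,\cdot)>0$ on $Z$. By Lemma 2.1(a), there is $\lambda\in\Lambda$ such that $H=\langle\lambda,g(x,\cdot)\rangle$ is positive on $Z$.

Let $z^*$ minimize $H$ over $S(x)$, and put $M=-H(z^*)$. Then $-M\le H\le0$ on $S(x)$. By convexity,

$$0<(1+\eta)\,H\Big(\frac{x+\eta z^*}{1+\eta}\Big)\le H(x)-\eta M.$$

In particular $H(x)>0$. For $y,z\in S(x)$, the segment $[y,z]$ lies in $S(x)$, so Lemma 3.1 gives

$$H(y+\theta(y-z))\le H(y)+\gamma\theta M\le\eta M<H(x).$$

Thus $\langle\nabla H(x),x-y'\rangle\ge H(x)-H(y')>0$ for every $y'\in S_\theta(x)$. $\square$

*Proof of Theorem 3.1.* Let $K_0=K(0)\cap\operatorname{int}B_R$. This convex set contains $0$, spans $D$, and has normal cone $N(0)$ at $0$. By Assumption 3.2(a), $S(x)\neq\emptyset$ for $x$ near $0$. Moreover, if $x^k\to0$, then each $z\in K_0$ is a limit of points $z^k\in S(x^k)$. We write $o^k\in S(x^k)$ for such a sequence tending to $0$.

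Suppose that (3.2) holds, and let $z\in K_0$. By convexity,

$$\langle\nabla_yg(x^k,x^k)\lambda^k,\,z^k-x^k\rangle\le\langle\lambda^k,\,g(x^k,z^k)-g(x^k,x^k)\rangle\le-\langle\lambda^k,g(x^k,x^k)\rangle.$$

In the limit $\langle w,z\rangle\le0$, so $w\in N(0)$.

For the converse, fix $\eta>0$ with $(1+2\eta)\ell<1$, and take $\theta$ from Lemma 3.2.

*Step 1: limits of separating vectors lie in $E$.* Let $x^k\to0$ and $v^k\to v$, and suppose that $\langle v^k,x^k-y\rangle\ge0$ for all $y\in S_\theta(x^k)$. Given $z\in K_0$, use this inequality at the two points

$$z^k+\theta(z^k-o^k)\to(1+\theta)z,\qquad o^k+\theta(o^k-z^k)\to-\theta z.$$

It follows that $\langle v,z\rangle=0$. Hence $v\in E$.

As a consequence,

$$(x-S_\theta(x))\cap E\ne\emptyset\quad\text{for all $x$ near $0$}.\tag{3.5}$$

Indeed, otherwise the compact convex sets $x^k-S_\theta(x^k)$ could be separated from the subspace $E$ along some sequence $x^k\to0$. This would give unit vectors $v^k\in D$ with $\langle v^k,x^k-y\rangle>0$ on $S_\theta(x^k)$. A cluster point would be a unit vector in $D\cap E$, which is impossible.

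*Step 2: a degree argument.* Assume $E\ne\{0\}$, and let $\Sigma_t=\{p\in E:\|p\|=t\}$ with $t>0$ small. Let $p\in\Sigma_t$, $y,z\in S(\xi(p))$, $0<s\le\eta$ and $y'=y+s(y-z)$. Then

$$\pi(\xi(p)-y')-p=(1+s)\big[\pi(\xi(p)-y)-p\big]-s\big[\pi(\xi(p)-z)-p\big].$$

By (3.1) and the choice of $\eta$,

$$|\pi(\xi(p)-y')-p|_E<|p|_E,\quad\forall\,y'\in S_s(\xi(p)),\ \ 0<s\le\eta.\tag{3.6}$$

In particular $\xi(p)\notin S_\eta(\xi(p))$. By Lemma 3.2, the convex set of all $\lambda\in\Lambda$ that satisfy (3.4) at $x=\xi(p)$ is nonempty. For fixed $\lambda$, the set of $p$ at which (3.4) holds is open, since $S_\theta$ has compact graph. Lemma 2.1(b) gives a continuous selection $\lambda(p)$ on $\Sigma_t$. Put

$$v(p)=\nabla_yg(\xi(p),\xi(p))\lambda(p),\qquad W(p)=\{q\in E:\ |q-p|_E<|p|_E,\ \langle v(p),q\rangle>0\}.$$

By (3.4) and (3.6), $W(p)$ contains $(\xi(p)-S_\theta(\xi(p)))\cap E$, which is nonempty by (3.5). The sets $W(p)$ are convex and are defined by strict inequalities that are continuous in $p$. So $W$ also has a continuous selection $q(p)$.

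The segment $[p,q(p)]$ avoids the origin because $|q(p)-p|_E<|p|_E$. The segment $[q(p),\pi v(p)]$ avoids it because both endpoints have positive inner product with $q(p)$. Thus $\pi v:\Sigma_t\to E\setminus\{0\}$ is homotopic to the inclusion. By Lemma 2.1(d), its image meets every open ray of $E$.

*Step 3: every $e\in E$ satisfies (3.2).* For $e=0$ take $x^k=0$ and $\lambda^k=0$. Otherwise let $t_k\downarrow0$. By Step 2, there are $p^k\in\Sigma_{t_k}$ and, after a positive rescaling, $\lambda^k\in\Lambda$ such that (3.4) holds at $x^k=\xi(p^k)\to0$ and

$$v^k:=\nabla_yg(x^k,x^k)\lambda^k\quad\text{satisfies}\quad\pi v^k=e.$$

By Step 1, every cluster point of $v^k/\|v^k\|$ lies in $E$. Hence $\|\pi v^k\|/\|v^k\|\to1$, which means that $v^k\to e$. Since $g(x^k,o^k)\le0$, convexity gives

$$0<\langle\lambda^k,g(x^k,x^k)\rangle\le\langle v^k,x^k-o^k\rangle\to0.$$

*Step 4: the remaining normals.* Here we use the familiar reduction for faithfully convex constraints (see [14]). Let $J$ be the set of $i\in A$ such that $g_i(0,\cdot)$ is negative somewhere on $K_0$. Averaging such points, we obtain $\hat z\in K_0$ with $g_i(0,\hat z)<0$ for all $i\in J$.

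For $i\in A\setminus J$, the analytic function $g_i(0,\cdot)$ vanishes on $K_0$, which has nonempty interior in $D$. It therefore vanishes on $D\cap\operatorname{int}B_R$. Consequently $K(0)$ coincides near $0$ with

$$\{y\in D:\ g_i(0,y)\le0,\ i\in J\}.$$

This system satisfies Slater's condition in $D$ at $\hat z$. So each $w\in N(0)$ can be written as $w=e+\nabla_yg(0,0)\bar\lambda$, with $e\in E$ and $\bar\lambda\in\Lambda$. Take $x^k$ and $\lambda^k$ from Step 3 for this $e$. Since $\langle\bar\lambda,g(0,0)\rangle=0$, the sequences $x^k$ and $\lambda^k+\bar\lambda$ satisfy (3.2). $\square$

We can now state the main result.

**Theorem 3.2.** *Let Assumption 3.1 hold at a feasible point $\bar x$. Suppose that the speed of $K$ at $\bar x$ is less than one in some norm or, more generally, that Assumption 3.2 holds.*

(a) *If $\bar x$ solves* (QEP)*, then it satisfies AKKT-QEP with sequences for which $\lambda^k\in\Lambda$ and $\langle\lambda^k,g(x^k,x^k)\rangle\to0$.*

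(b) *If $f(\bar x,\cdot)$ is convex, then the existence of such sequences is also sufficient for $\bar x$ to solve* (QEP)*.*

(c) *If $\bar x$ solves* (QEP) *and satisfies WCCP-QEP, then it satisfies KKT-QEP.*

*Proof.* Let $w=-\nabla_yf(\bar x,\bar x)$. By Proposition 3.1 and Theorem 3.1, the sequences in (a) exist if and only if $w\in N(\bar x)$. This inclusion is necessary at a solution by (2.5), and it is sufficient when $f(\bar x,\cdot)$ is convex. Finally, (a) gives $w\in\limsup_{x\to\bar x}C(x)$, which proves (c). $\square$

It is shown in [6] that WCCP-QEP is not a constraint qualification for general QEPs. By (c), it is one within the present class. Items (a) and (b) form a QEP counterpart of the qualification-free sequential multiplier rules of convex programming [3, 17]. The aggregated complementarity condition that they use appears in [2] for semidefinite programs.

**Example 3.1.** *The theorem applies when no multipliers exist.* Let $f(x,y)=y_2-x_2$ and

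$$g_1(x,y)=(y_2-x_2/2-x_1y_1)^2,\qquad g_2(x,y)=y_1-x_1/2.$$

Then $K(0)=\{(s,0):s\le0\}$, and the origin is a solution that is not a KKT-QEP point. The points of $K(x)$ are $(s,0)+x/2+(0,x_1(s+x_1/2))$ with $s\le0$. So the Euclidean speed at the origin is at most $1/2$, and AKKT-QEP holds.

**Example 3.2.** *The threshold is exact.* Let $n=1$, $\ell\ge1$, $f(x,y)=y-x$ and

$$g(x,y)=(y-x)^2-(\ell-1)^2x^2.$$

The interval $K(x)$ has endpoints $\ell x$ and $(2-\ell)x$. Thus $0$ is a solution, and the speed there is $\ell$. Since $\nabla_yg(x,x)\equiv0$, we have $r(0)=1=\|\nabla_yf(0,0)\|$. The case $\ell=1$ is, up to a factor, [6, Example 3.1].

**Example 3.3.** *Quasiconvexity is not enough.* With the same $f$, let

$$g(x,y)=y^2(3y^2-8xy+6x^2),\qquad\text{so that}\qquad\nabla_yg(x,y)=12y(y-x)^2.$$

Each $g(x,\cdot)$ is strictly decreasing for $y<0$ and strictly increasing for $y>0$. Hence it is quasiconvex and $K(x)\equiv\{0\}$. The speed is zero, and again $r(0)=1$.

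## 4 Smooth Constraints and the Augmented Lagrangian Subproblems

We now drop analyticity. In this section the speed is Euclidean. For $\ell\ge0$ put

$$\tau(\ell)=(1-2\ell^2)_+,\qquad\kappa(\ell)=\sqrt{1-\tau(\ell)^2}=\begin{cases}2\ell\sqrt{1-\ell^2},&\ell\le1/\sqrt2,\\ 1,&\ell\ge1/\sqrt2.\end{cases}$$

When all constraints are penalized, the Augmented Lagrangian bifunction of [6] is

$$L(x,y;u,\rho)=f(x,y)+\frac1{2\rho}\Big(\|(u+\rho g(x,y))_+\|^2-\|(u+\rho g(x,x))_+\|^2\Big).$$

Each subproblem of the method asks for a point where $\|\nabla_yL(x,x;u,\rho)\|$ is small. We bound the residual floor by bounding this quantity.

**Theorem 4.1.** *Suppose that each $g_i(x,\cdot)$ is convex. Let $\bar x$ be a solution of* (QEP) *at which the speed of $K$ is at most $\ell<1$. For every bounded sequence $\{u^k\}\subset\mathbb R^m_+$ and every sequence of penalty parameters $\rho^k\to\infty$, there are $x^k\to\bar x$ such that*

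$$\limsup_{k\to\infty}\|\nabla_yL(x^k,x^k;u^k,\rho^k)\|\le\kappa(\ell)\,\|\nabla_yf(\bar x,\bar x)\|.\tag{4.1}$$

*In particular, $r(\bar x)\le\kappa(\ell)\|\nabla_yf(\bar x,\bar x)\|$, and AKKT-QEP holds if the speed is zero.*

*Proof.* Take $\bar x=0$ and $w=-\nabla_yf(0,0)\in N(0)$. Define

$$\Phi_k(x,y)=\frac{\|(u^k+\rho^kg(x,y))_+\|^2}{2\rho^k},\qquad V_k(x)=\nabla_y\Phi_k(x,x),\qquad\delta_k=\frac{\|u^k\|^2}{2\rho^k}\to0.$$

The function $\Phi_k(x,\cdot)$ is convex and is at most $\delta_k$ on $K(x)$.

Fix $\nu\in(\ell,1)$ and write $\tau=\tau(\nu)$. Let $U$ be a neighborhood on which (2.3) and (2.4) hold with constant $\nu$, and let $B_t\subseteq U$. Apply Lemma 2.1(c) to $V_k-\tau w$. We obtain $x^k=te^k\in B_t$ and $s_k\ge0$ such that

$$v^k:=V_k(x^k)=\tau w-s_ke^k,$$

with $s_k=0$ unless $\|e^k\|=1$. We claim that

$$\limsup_{k\to\infty}\|v^k-w\|\le\kappa(\nu)\|w\|.\tag{4.2}$$

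If $s_k=0$, then $\|v^k-w\|=(1-\tau)\|w\|\le\kappa(\nu)\|w\|$. So we need only consider indices with $\|e^k\|=1$. By (2.4), there is $y^k\in K(x^k)$ with $\|y^k\|\le\nu t$. Convexity gives

$$\Phi_k(x^k,x^k)-\delta_k\le\langle v^k,x^k-y^k\rangle\le t\big(\langle v^k,e^k\rangle+\nu\|v^k\|\big)\le t\big(2\|w\|-(1-\nu)s_k\big).\tag{4.3}$$

Thus $s_k$ and $\Phi_k(x^k,x^k)$ are bounded. Let $(e,s)$ be any cluster point of $(e^k,s_k)$, and put $v=\tau w-se$. It suffices to show that $\|v-w\|\le\kappa(\nu)\|w\|$.

Since $\Phi_k(x^k,x^k)\ge\frac{\rho^k}2\|g(x^k,x^k)_+\|^2$, we have $te\in K(te)$. By (2.3), there is $z\in K(0)$ with $\|te-z\|\le\nu t$, and $\langle w,z\rangle\le0$. This gives the first of the following inequalities, and the second comes from (4.3):

$$\langle w,e\rangle\le\nu\|w\|,\qquad\langle v,e\rangle\ge-\nu\|v\|.\tag{4.4}$$

Write $w=w_0+\alpha e$ with $w_0\perp e$. Then $v=\tau w_0+\beta e$, where $\beta=\tau\alpha-s$. With $T=\nu/\sqrt{1-\nu^2}$, the inequalities (4.4) become $\alpha\le T\|w_0\|$ and $\beta\ge-\tau T\|w_0\|$. Hence

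$$-\tau T\|w_0\|\le\beta\le\tau\alpha\le\tau T\|w_0\|.$$

If $\tau=0$, then $v=0$ and $\kappa(\nu)=1$, so the bound holds. If $\tau>0$, then $|\alpha|\le T\|w_0\|$, $|\beta|\le\tau T\|w_0\|$ and $(1+\tau)T^2=1-\tau$. Therefore

$$\begin{aligned}\|v-w\|^2-(1-\tau^2)\|w\|^2&=2\tau(\tau-1)\|w_0\|^2+\beta^2-2\alpha\beta+\tau^2\alpha^2\\&\le2\tau\|w_0\|^2\big(\tau-1+(1+\tau)T^2\big)=0.\end{aligned}$$

This proves (4.2).

Now take $\nu_j\downarrow\ell$ and admissible radii $t_j\downarrow0$. By (4.2), there are $k_1<k_2<\cdots$ such that, for $k_j\le k<k_{j+1}$, some $x^k\in B_{t_j}$ satisfies

$$\|V_k(x^k)-w\|\le\kappa(\nu_j)\|w\|+1/j.$$

Since $\nabla_yL(x^k,x^k;u^k,\rho^k)=\nabla_yf(x^k,x^k)+V_k(x^k)$ and $\kappa$ is continuous, (4.1) follows. Finally, $(u^k+\rho^kg(x^k,x^k))_+\in\Lambda$ for large $k$. So $V_k(x^k)\in C(x^k)$, which gives the bound on $r(0)$. $\square$

**Example 4.1.** *The bound is attained by a single convex $C^\infty$ constraint.* Let $0<\ell<1$ and consider the sliding wedge

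$$n_\pm=\big(\pm\ell,\sqrt{1-\ell^2}\big),\qquad Q=\{z\in\mathbb R^2:\langle n_\pm,z\rangle\le0\},\qquad K(x)=(x_1,0)+Q.$$

For $s\ge0$, the projection of $(\pm s,0)$ onto $Q$ is $(\pm s,0)-\ell sn_\pm$. So $\operatorname{dist}(0,K(x))=\ell|x_1|$. Since $Q+Q=Q$, the Hausdorff distance between $K(x)$ and $K(0)$ is also $\ell|x_1|$. The speed at the origin is therefore exactly $\ell$.

Let $h_\pm(x,y)=\langle n_\pm,y-(x_1,0)\rangle$ and $\phi(s)=\int_0^{s_+}e^{-1/t}\,dt$. The function $\phi$ is $C^\infty$, convex and nonnegative, and it vanishes exactly on $(-\infty,0]$. Hence

$$g(x,y)=\phi(h_+(x,y))^2+\phi(h_-(x,y))$$

is convex and describes $K$. Take $f(x,y)=-\langle n_+,y-x\rangle$. Then the origin is a solution and $\|\nabla_yf\|=1$.

On the diagonal, $h_+(x,x)=h_-(x,x)=s$, where $s=\sqrt{1-\ell^2}\,x_2$. Thus

$$\nabla_yg(x,x)=\phi'(s)\big(n_-+2\phi(s)n_+\big).$$

So $C(x)=\{0\}$ for $x_2\le0$. For $x_2>0$, $C(x)$ is a ray whose direction tends to $n_-$ as $x\to0$. Since $\langle n_+,n_-\rangle=1-2\ell^2$,

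$$r(0)=\operatorname{dist}(n_+,\mathbb R_+n_-)=\kappa(\ell).$$

The solution set is the line $x_2=0$. By translation invariance, every solution has this same positive floor. In particular, analyticity cannot be replaced by $C^\infty$ smoothness in Theorem 3.2 at any positive speed.

**Example 4.2.** *The constant in (4.1) is optimal even for linear constraints.* Keep $f$ and $K$ from Example 4.1, but describe $K$ by $g=(\varepsilon h_+,h_-)$ with $\varepsilon>0$. The gradients are linearly independent, and the origin is a KKT-QEP point. Fix a safeguard box $[0,u^{max}]$. For $u$ in this box and $s$ as above,

$$\nabla_yL(x,x;u,\rho)=-n_++\varepsilon(u_1+\rho\varepsilon s)_+\,n_++(u_2+\rho s)_+\,n_-.$$

We have $(u_1+\rho\varepsilon s)_+\le u_1^{max}+\varepsilon(u_2+\rho s)_+$. Hence, for all $x$ and all $\rho>0$,

$$\|\nabla_yL(x,x;u,\rho)\|\ge\operatorname{dist}\big(n_+,\operatorname{cone}\{n_-,\,n_-+\varepsilon^2n_+\}\big)-\varepsilon u_1^{max}.$$

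The right-hand side tends to $\kappa(\ell)$ as $\varepsilon\to0$.

**Remark 4.1.** In nonlinear programming, AKKT sequences are obtained from a quadratic penalty. Example 4.2 shows that this device cannot prove Theorem 3.2. That theorem guarantees that the KKT stopping test can be met arbitrarily near the solution. It does not say that a given algorithm will reach the solution.

## 5 Special Classes of QEPs

### 5.1 The moving set case

Let $K(x)=c(x)+Q$, where $c$ is continuously differentiable and $Q=\{z:q(z)\le0\}$, so that $g(x,y)=q(y-c(x))$. Here $D$ is the subspace parallel to the affine hull of $Q$. For this class, a rank condition can replace the bound on the speed.

**Corollary 5.1.** *Let the components of $q$ be convex and real analytic, and let $\bar x$ be a solution of* (QEP) *such that*

$$\operatorname{range}(I-Jc(\bar x))+D=\mathbb R^n.$$

*Then $\bar x$ satisfies AKKT-QEP. In particular, this holds if $1$ is not an eigenvalue of $Jc(\bar x)$.*

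*Proof.* Assumption 3.1 holds with $a=c$, and Assumption 3.2(a) follows from the continuity of $c$. The map $\pi(I-Jc(\bar x))$ is onto $E$, so it has a linear right inverse $B$. Put $\xi(p)=\bar x+Bp$. For $y\in K(\xi(p))$, both $y-c(\xi(p))$ and $\bar x-c(\bar x)$ lie in $Q$, so they have the same image under $\pi$. Therefore

$$\pi(\xi(p)-y)=\pi\big(Bp-c(\bar x+Bp)+c(\bar x)\big)=p+o(\|p\|).$$

This gives (3.1), and Theorem 3.2 applies. $\square$

### 5.2 Generalized Nash equilibrium problems

Let $x=(x^1,\dots,x^P)$. Player $\nu$ minimizes a $C^1$ cost $\vartheta_\nu(\cdot,x^{-\nu})$ over $K_\nu(x)=\{y^\nu:g^\nu(y^\nu,x^{-\nu})\le0\}$. The equilibria are the solutions of (QEP) with $K=\prod_\nu K_\nu$ and the Nikaido-Isoda bifunction

$$f(x,y)=\sum_{\nu=1}^P\big[\vartheta_\nu(y^\nu,x^{-\nu})-\vartheta_\nu(x)\big].$$

In this setting AKKT-QEP says that the KKT residuals of all players tend to zero along one common sequence, which is the condition studied in [7].

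**Corollary 5.2.** *Let each $g^\nu$ be real analytic and convex in $y^\nu$, and let $\bar x$ be an equilibrium. Suppose that, for $x$ near $\bar x$, the sets $K_\nu(x)$ are nonempty and their Hausdorff distances satisfy*

$$d_H\big(K_\nu(x),K_\nu(\bar x)\big)\le\sum_{\mu\neq\nu}M_{\nu\mu}\|x^\mu-\bar x^\mu\|,\quad\nu=1,\dots,P,$$

*where $M$ is a nonnegative matrix with zero diagonal and spectral radius less than one. Then $\bar x$ satisfies AKKT-QEP.*

*Proof.* Let $d=\sum_{j\ge0}M^j\mathbf 1$. Then $d\ge\mathbf 1$ and $Md=d-\mathbf 1\le\ell d$, where $\ell=1-1/\max_\nu d_\nu<1$. In the norm $|x|=\max_\nu\|x^\nu\|/d_\nu$, the speed of $K$ is at most $\ell$. Apply Theorem 3.2. $\square$

For two players the hypothesis is $M_{12}M_{21}<1$, and equality cannot be allowed. To see this, take scalar strategies, costs $\vartheta_\nu(x)=x^\nu$ and the shared constraint $(x^1-x^2)^2\le0$. Then $M_{12}=M_{21}=1$, and every feasible point is an equilibrium. The two players' constraint derivatives are never both negative, so the stationarity residual is at least one everywhere.

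### 5.3 The binary constraints case

The constraints are called binary if each $g_i$ depends on only one pair $(x_{j(i)},y_{j(i)})$. Theorem 3.2 of [6], in the version of January 2019, asserts that AKKT-QEP is then necessary. That statement needs an additional hypothesis. Every constraint in dimension one is binary, including those of [6, Example 3.1] and of our Examples 3.2 and 3.3. The following version holds, and it does not require analyticity.

**Proposition 5.1.** *Let the constraints be binary and convex in $y$. If $\bar x$ is a solution of* (QEP) *at which the Euclidean speed of $K$ is less than one, then $\bar x$ satisfies AKKT-QEP.*

*Proof.* Take $\bar x=0$ and $w=-\nabla_yf(0,0)$, and let (2.3) and (2.4) hold with $\ell<1$. Put $\zeta_j=\operatorname{sign}w_j$, and fix $j$ with $w_j\ne0$. Since $K(0)$ is a product of intervals and $w\in N(0)$, we have $\zeta_jy_j\le0$ for all $y\in K(0)$.

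For small $t>0$, let $x$ be the point with $x_j=t\zeta_j$ and all other coordinates zero. Its distance to $K(0)$ is $t$, so $x\notin K(x)$ by (2.3). Hence $g_i(t\zeta_j,t\zeta_j)>0$ for some $i\in A$ with $j(i)=j$. By (2.4), $g_i(t\zeta_j,y_j)\le0$ for some $y_j$ with $|y_j|\le\ell t$. Convexity then shows that $\partial_{y_j}g_i(t\zeta_j,t\zeta_j)$ has sign $\zeta_j$.

This holds for every $j$ with $w_j\neq0$. Thus $w\in C(t\zeta)$ for all small $t>0$, and $r(0)=0$. $\square$

Examples 3.2 and 3.3 show that neither the speed bound nor convexity can be dropped from this proposition.

## 6 Conclusion

We determined the worst KKT residual that can be forced near a solution of a QEP with convex constraints, as a function of the speed of the constraint map. For analytic constraints the residual can be driven to zero at every speed below one, and it can remain as large as the gradient from speed one onwards. Below that threshold WCCP-QEP is a constraint qualification, and for bifunctions convex in the second argument the solutions are characterized by a sequential condition on the diagonal.

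For convex constraints that are only smooth, no positive speed guarantees AKKT-QEP. At Euclidean speed $\ell\le1/\sqrt2$, the worst relative residual is exactly $2\ell\sqrt{1-\ell^2}$. The same constant is optimal for the fully penalized Augmented Lagrangian subproblems, already with two linear constraints.
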